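# Convergence of the rank-one iteration for the pseudospectral abscissa at multiple and clustered eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear eigenvalue problems $T(\lambda)v=0$, where $T(\lambda)=\sum_{i=1}^m A_ip_i(\lambda)$ and the $p_i$ are entire. We study the iteration of Michiels and Guglielmi for the $\epsilon$-pseudospectral abscissa $\alpha_\epsilon$, each step of which computes the rightmost eigenvalue of a rank-one update of $T$. Its convergence was proved locally, for small $\epsilon$ and a simple, unique rightmost eigenvalue. We treat multiple, clustered and tied eigenvalues. Throughout, $\epsilon$ is small, the pseudospectra are bounded in right half planes, and the $p_i$ that multiply perturbed coefficients do not vanish at the rightmost eigenvalues.

First, let the rightmost eigenvalues of $T_0$ have geometric multiplicity one, their number and algebraic multiplicities being arbitrary, and fix $\theta\in(0,1)$. We prove that one threshold on $\epsilon$ serves all problems near $T_0$, however their eigenvalues split. Below it, the iteration needs no safeguard. From every rank-one starting perturbation with spectral abscissa at least $\alpha_{\theta\epsilon}$ it is monotone, and the perturbations converge. Such a start can be found with a bounded number of eigenvalue computations.

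Second, consider a fixed problem and a rightmost eigenvalue of any Jordan structure. As $\epsilon\to0$, the spectral radius of the Jacobian of the iteration near that eigenvalue tends to $\max\{1-1/\kappa,\ s_2/s_1\}$. Here $\kappa$ is the order of the pole of $T^{-1}$, and $s_1\ge s_2$ are the largest singular values of its leading Laurent coefficient. If $\kappa$ is known, a scalar correction removes the term $1-1/\kappa$.

**Keywords.** Pseudospectral abscissa, nonlinear eigenvalue problem, defective eigenvalue, fixed-point iteration, Gauss–Lucas theorem.

## 1. Introduction

The pseudospectral abscissa bounds the growth rate of a linear system uniformly over a class of perturbations. It is of particular interest when the rightmost eigenvalues are multiple or nearly so. Such eigenvalues are very sensitive, and they tend to arise when stability is optimized. In this article we analyze an iterative method for its computation in that situation.

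Let
$$T(z)=\sum_{i=1}^m A_ip_i(z),\qquad A_i\in\mathbb C^{n\times n},$$
with entire functions $p_i$. Choose weights $w_i\in(0,\infty]$ such that $\mathcal I=\{i:w_i<\infty\}$ is not empty. For a perturbation $\Delta=(\delta A_1,\dots,\delta A_m)$, with $\delta A_i=0$ for $i\notin\mathcal I$, put
$$T_\Delta(z)=\sum_{i=1}^m(A_i+\delta A_i)p_i(z),\qquad \|\Delta\|_{\rm glob}=\max_{i\in\mathcal I}w_i\|\delta A_i\|_2 .$$
The pseudospectrum $\Lambda_\epsilon(T)$ consists of the eigenvalues of all $T_\Delta$ with $\|\Delta\|_{\rm glob}\le\epsilon$. By [15, Theorem 1],
$$\Lambda_\epsilon(T)=\{z:\sigma_n(T(z))\le\epsilon\,\omega(z)\},\qquad \omega(z)=\sum_{i\in\mathcal I}\frac{|p_i(z)|}{w_i}. \tag{1.1}$$
The pseudospectral abscissa $\alpha_\epsilon(T)$ is the supremum of the real part over this set.

For matrices and quadratic matrix polynomials of moderate size, criss-cross algorithms compute $\alpha_\epsilon$ globally [3, 14]. For large matrices, Guglielmi and Overton [7] introduced an iteration that needs only rightmost eigenvalues of rank-one updates, and proved local linear convergence for small $\epsilon$. A continuous version is given in [6].

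Michiels and Guglielmi [16] extended the iteration to nonlinear problems. They assume that the rightmost eigenvalue $\mu$ is simple and unique, and that $\det T'(\mu)\ne0$. They prove [16, Proposition 4.3 and Theorem 4.4] that for small $\epsilon$ there is a unique fixed point and that it gives $\alpha_\epsilon$. They also prove that the Jacobian $J_\epsilon$ at this point satisfies $\rho(J_\epsilon)<1$, that $\rho(J_\epsilon)\to0$, and that the row of $J_\epsilon$ belonging to $\Re\lambda$ vanishes. The admissible range of $\epsilon$ shrinks to zero when eigenvalues coalesce (see Example 1). To obtain monotonicity they add a backtracking search, for which convergence to a rightmost point is left open [16, Remark 5.1].

Later work has mostly changed the method. Kressner and Vandereycken [12] obtain local superlinear convergence by subspace acceleration. Meerbergen, Mengi, Michiels and Van Beeumen [13] use singular value computations, with a global guarantee that requires an a priori derivative bound. Ahmed and Mengi [1] propose related fixed-point iterations and show, under a nondegeneracy assumption, that a limit, if it exists, is a boundary point with a vertical tangent. We are not aware of a convergence theorem for the rank-one iteration that covers multiple eigenvalues or is uniform over eigenvalue clusters.

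We give two such results, both for small $\epsilon$ and under Assumption 2.1 below.

* **Uniform, nonlocal convergence (Theorem 4.4).** Suppose only that the rightmost eigenvalues of $T_0$ have geometric multiplicity one, and fix $\theta\in(0,1)$. One threshold on $\epsilon$ works for all $T$ near $T_0$. The plain iteration is monotone, and its perturbations converge, from every rank-one start with spectral abscissa at least $\alpha_{\theta\epsilon}(T)$. Within this range, pseudospectral components may merge and may be nonconvex.
* **The limiting rate for every Jordan structure (Theorem 5.1).** At any rightmost eigenvalue of a fixed problem, $\rho(J_\epsilon)\to\max\{1-1/\kappa,\,s_2/s_1\}$. If $s_1>s_2$, the rightmost point of the corresponding component attracts a set of starts that does not depend on $\epsilon$. Theorem 4.4 of [16] is the case $\kappa=1$, $s_2=0$, and its hypothesis $\det T'(\mu)\neq0$ is not needed.

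For a defective eigenvalue $\rho(J_\epsilon)$ does not tend to zero, so the first result cannot come from a small-Jacobian argument as in [7, 16]. We use the logarithmic derivative instead, as in the classical proof of the Gauss–Lucas theorem. For scalar polynomials this is closely related to the convexity of frequency responses [8, 9]. The Gauss–Lucas theorem was applied to the polynomial abscissa in [4], and the resulting ascent property resembles that of the generalized power method [10]. The size and shape of small pseudospectra at multiple eigenvalues of a matrix are known [2, 5, 11], and the rescaling in Section 5 comes from that theory.

Section 2 contains the assumptions and Section 3 recalls the iteration. The two theorems are proved in Sections 4 and 5. Section 6 concerns starting values and acceleration, and Section 7 concludes.

**Notation.**

| Symbol | Meaning |
|---|---|
| $\mathrm i$ | imaginary unit |
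| $\sigma_1\ge\dots\ge\sigma_n$, $\rho$ | singular values, spectral radius |
| $\operatorname{adj}M$, $\lVert M\rVert_F$ | adjugate, Frobenius norm |
| $\Pi(M)$ | $\sigma_1(M)\cdots\sigma_{n-1}(M)$, equal to $1$ if $n=1$ |
| $\alpha(S)$ | supremum of the real parts of the zeros of $\det S$ |
| $\mathcal M$ | manifold of the matrices $uv^*$ with unit vectors $u,v\in\mathbb C^n$ |
| $\mathcal P_\epsilon$ | perturbations $\delta A_i=-(\epsilon/w_i)\beta_iX$, $i\in\mathcal I$, with $X\in\mathcal M$ and $\lvert\beta_i\rvert=1$ |

## 2. Examples and assumptions

Fix a reference problem $T_0(z)=\sum_iA_i^0p_i(z)$.

**Assumption 2.1.** *The spectrum of $T_0$ is not empty. For some $\epsilon_1>0$, the intersection of $\Lambda_{\epsilon_1}(T_0)$ with every right half plane is bounded. Moreover, $p_i(\mu)\ne0$ for all $i\in\mathcal I$ and all rightmost eigenvalues $\mu$ of $T_0$.*

The boundedness is Assumption 2.1 of [16]. It holds for the standard problem $zI-A$ with $A$ perturbed, for retarded delay problems, and for matrix polynomials with an invertible leading coefficient [16, Section 2]. The last condition makes the iteration well defined near $\mu$, and it also appears in [16, Proposition 3.2].

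Choose $\gamma>0$ so that the rightmost eigenvalues are the only eigenvalues of $T_0$ in
$$\mathbb H=\{z:\Re z\ge\alpha(T_0)-\gamma\}.$$
Around each of them, $\mu$, fix a closed disc $\mathbb D_\mu\subset\mathbb H$ with center $\mu$. We take the discs disjoint and free of zeros of the $p_i$, $i\in\mathcal I$. For $\eta\le\epsilon_1$ the sets $\Lambda_\eta(T_0)\cap\mathbb H$ are compact and nested. Hence
$$\Lambda_\eta(T_0)\cap\mathbb H\ \text{ shrinks to the set of rightmost eigenvalues of $T_0$ as }\eta\to0. \tag{2.1}$$

The *geometric multiplicity* of $\mu$ is $\dim\ker T_0(\mu)$. Its *algebraic multiplicity* is its order as a zero of $\det T_0$. On $\mathbb D_\mu$ write
$$T_0(z)^{-1}=(z-\mu)^{-\kappa}K(z),\qquad K\text{ holomorphic},\quad K_0:=K(\mu)\ne0. \tag{2.2}$$
Let $s_1\ge s_2\ge\cdots$ be the singular values of $K_0$, with $s_2=0$ if $n=1$. By the local Smith form, $\kappa$ is the maximal length of a Jordan chain, and $\operatorname{rank}K_0$ is the number of independent chains of that length. Thus $\mu$ is simple exactly when $\kappa=1$ and $s_2=0$. For the standard problem, $K_0=(A-\mu I)^{\kappa-1}P_\mu$, where $P_\mu$ is the spectral projector.

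## 3. The rank-one iteration

### 3.1. Stationary pairs

If $p_i(\lambda)\ne0$ for all $i\in\mathcal I$, put
$$b_\lambda(z)=\sum_{i\in\mathcal I}\frac{\overline{p_i(\lambda)}}{w_i|p_i(\lambda)|}\,p_i(z),\qquad d(\lambda)=b_\lambda'(\lambda).$$
Then $b_\lambda(\lambda)=\omega(\lambda)$ and $\omega(\lambda+h)=\omega(\lambda)+\Re(d(\lambda)h)+O(|h|^2)$.

To a pair $x=(\lambda,X)$ with $X=uv^*\in\mathcal M$ we attach a perturbation $\Delta(x)\in\mathcal P_\epsilon$ and a number $g(x)$:
$$\delta A_i=-\frac{\epsilon\,\overline{p_i(\lambda)}}{w_i|p_i(\lambda)|}X,\qquad g(x)=u^*T'(\lambda)v-\epsilon\, d(\lambda).$$
Both depend on $u,v$ only through $X$, and
$$T_{\Delta(x)}(z)=T(z)-\epsilon\, b_\lambda(z)X,\qquad g(x)=u^*T_{\Delta(x)}'(\lambda)v. \tag{3.1}$$

We call $x$ *stationary* if $\sigma_n(T(\lambda))=\epsilon\omega(\lambda)$, if $u,v$ are corresponding left and right singular vectors, and if $g(x)$ is real and nonnegative. In that case $u,v$ are eigenvectors of $T_{\Delta(x)}$ for $\lambda$.

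Where $\sigma_n(T(z))$ is simple and positive and the $p_i$, $i\in\mathcal I$, do not vanish, the function
$$G(z)=\sigma_n(T(z))-\epsilon\omega(z)$$
and the product $Y(z)=u(z)v(z)^*$ of the singular vectors are real analytic. Moreover,
$$G(z+h)=G(z)+\Re\big(g(z,Y(z))\,h\big)+O(|h|^2). \tag{3.2}$$
So in this case a stationary pair with $g>0$ is a boundary point of $\Lambda_\epsilon(T)$ whose outward normal points to the right.

The next statement is essentially [16, Proposition 3.2]. Its proof allows a multiple singular value.

**Lemma 3.1.** *Let $\lambda$ be a locally rightmost point of $\Lambda_\epsilon(T)$ with $p_i(\lambda)\neq0$ for $i\in\mathcal I$. Then $(\lambda,uv^*)$ is stationary for every pair $u,v$ of singular vectors belonging to $\sigma_n(T(\lambda))$.*

*Proof.* Since $\lambda$ is a boundary point, $G(\lambda)=0$. The function $\|T(z)v\|_2-\epsilon\omega(z)$ is smooth near $\lambda$, vanishes at $\lambda$, and is at least $G(z)$. It is therefore positive at nearby points with $\Re z>\Re\lambda$. Its differential at $\lambda$ is $h\mapsto\Re(gh)$, so $g$ is real and nonnegative. □

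### 3.2. Algorithm

**Algorithm 1** (Michiels and Guglielmi [16]). Choose $\Delta_0\in\mathcal P_\epsilon$ and repeat for $k=1,2,\dots$

1. Let $\lambda_k$ be a rightmost eigenvalue of $T_{\Delta_{k-1}}$.
2. Let $u_k,v_k$ be corresponding unit left and right eigenvectors. Choose their relative phase so that $x_k=(\lambda_k,X_k)$, with $X_k=u_kv_k^*$, satisfies $g(x_k)>0$.
3. Set $\Delta_k=\Delta(x_k)$.

We call a step *regular* if $\lambda_k$ is simple, $p_i(\lambda_k)\ne0$ for $i\in\mathcal I$, and
$$|u_k^*T'(\lambda_k)v_k|>\epsilon|d(\lambda_k)|.$$
As the phase varies, $g$ then runs through a circle that surrounds the origin. Exactly one phase gives $g>0$, and it depends analytically on the data. At a regular step, Algorithms 1 and 2 of [16] coincide.

We write $x_{k+1}=F(x_k)$ and denote by $J_\epsilon$ the derivative of $F$ at a fixed point in $\mathbb C\times\mathcal M$. The Jacobian in [16] uses the redundant coordinates $(\lambda,u,v)$ and has the same nonzero eigenvalues.

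**Remark 3.2.** The scalar polynomial case shows the idea of the next section. Let $n=1$, let the $p_i$ be polynomials, and consider a regular step. Write $T(\lambda_k)=\epsilon\omega(\lambda_k)\,tX_k$, where $|t|\le1$ by (1.1). If $t\neq1$, the zeros $z_j$ of $P=T_{\Delta_k}$ satisfy
$$\sum_j\frac1{z_j-\lambda_k}=-\frac{P'(\lambda_k)}{P(\lambda_k)}=\frac{g(x_k)}{\epsilon\omega(\lambda_k)(1-t)} .$$
The right-hand side has positive real part, so some $z_j$ lies to the right of $\lambda_k$. Thus regular steps are monotone in this case for every $\epsilon$.

## 4. Convergence analysis

In this section Assumption 2.1 holds, and every rightmost eigenvalue of $T_0$ has geometric multiplicity one. We shrink the discs so that $\sigma_n(T_0(z))<\sigma_{n-1}(T_0(z))$ on them. Conditions on $\sigma_{n-1}$ are void if $n=1$.

We fix $\theta\in(0,1)$ and consider all $T$ and $\epsilon$ with
$$\|(A_1-A_1^0,\dots,A_m-A_m^0)\|_{\rm glob}\le\eta,\qquad 0<\epsilon\le\eta, \tag{4.1}$$
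where $A_i=A_i^0$ for $i\notin\mathcal I$. No relation between $\epsilon$ and $T-T_0$ is assumed.

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $T_0$, the weights and $\theta$. We write $f_1\asymp f_2$ for $cf_2\le f_1\le Cf_2$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in all other data. Each lemma holds for sufficiently small $\eta$.

### 4.1. Local structure of the pseudospectrum

**Lemma 4.1.** *Every point of $\Lambda_\epsilon(T)\cap\mathbb H$ lies within $o(1)$ of a rightmost eigenvalue of $T_0$. Let $\mu$ be such an eigenvalue, of algebraic multiplicity $q$, and let $S=T_\Delta$ with $\|\Delta\|_{\rm glob}\le\epsilon$. The following hold on $\mathbb D_\mu$.*

1. *We have $\det S(z)=h(z)\prod_{j=1}^q(z-z_j)$, with $z_j=\mu+o(1)$ and $|h|\asymp1$. On the concentric disc of half the radius, away from the $z_j$,*
$$-\frac{(\det S)'(z)}{\det S(z)}=\sum_{j=1}^q\frac1{z_j-z}+O(1). \tag{4.2}$$
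2. *The singular value $\sigma_n(S(z))$ is simple, $\sigma_{n-1}(S(z))\ge c$, and $\Pi(S(z))\asymp1$. In particular $|\det S(z)|\asymp\sigma_n(S(z))$.*
3. *The function $\det S-\det T$ and its derivative are $O(\epsilon)$.*

*Proof.* The first claim follows from (2.1) and the inclusion $\Lambda_\epsilon(T)\subset\Lambda_{2\eta}(T_0)$. On a compact neighborhood of the disc we have $S-T_0=O(\eta)$ and $S-T=O(\epsilon)$. This gives 2 and 3, and Rouché's theorem gives the number of zeros.

On the boundary circle, both $|\det S|$ and $\prod_j|z-z_j|$ are $\asymp1$. The maximum principle, applied to $h$ and $1/h$, gives $|h|\asymp1$. Cauchy's estimate then bounds $h'/h$ on the smaller disc. □

In particular, all rightmost eigenvalues of $T_\Delta$ lie in the discs, and $\alpha(T_\Delta)$ is continuous in $\Delta$. Put
$$a=\alpha_{\theta\epsilon}(T).$$
Since $\omega>0$ on the discs, (1.1) gives $\alpha(T)<a<\alpha_\epsilon(T)$.

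Let $\lambda\in\Lambda_\epsilon(T)$ with $\Re\lambda\ge a$, so that $\lambda$ lies in some disc $\mathbb D_\mu$. Let $\nu=\nu(\lambda)$ be an eigenvalue of $T$ in that disc nearest to $\lambda$, and set
$$\ell=\ell(\lambda)=|\lambda-\nu|=o(1).$$
This length is the local scale of the problem. It can differ by orders of magnitude from one point to another.

**Lemma 4.2.** *For every such $\lambda$,*
$$c\,\ell\le a-\Re\nu\le\Re\lambda-\Re\nu\le\ell,\qquad |(\det T)'(\lambda)|\asymp\epsilon/\ell ,$$
*and $|\det T(z)|\le C\epsilon$ for $|z-\lambda|\le\ell$.*

*Proof.* By (1.1) and continuity, $\sigma_n(T(z))\ge\theta\epsilon\omega(z)$ whenever $\Re z\ge a$. Hence $|\det T(z)|\ge c\epsilon$ at such points of the disc, and $|\det T(\lambda)|\asymp\epsilon$.

Let $\nu_1,\dots,\nu_q$ be the eigenvalues of $T$ in the disc. If $|z-\lambda|\le\ell$, then $|z-\nu_j|\le2|\lambda-\nu_j|$ for all $j$. The factorization in Lemma 4.1 therefore gives
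$$|\det T(z)|\le C\epsilon\,|z-\nu|/\ell .$$
This proves the last claim. Now take $z=a+\mathrm i\,\Im\nu$, which satisfies $|z-\lambda|\le\ell$. We obtain $c\epsilon\le C\epsilon(a-\Re\nu)/\ell$, which proves the chain of inequalities.

Finally, $\Re\lambda>\Re\nu_j$ for every $j$. By (4.2),
$$\Re\frac{(\det T)'(\lambda)}{\det T(\lambda)}\ge\frac{\Re\lambda-\Re\nu}{\ell^2}-C\ge\frac c\ell-C,\qquad \left|\frac{(\det T)'(\lambda)}{\det T(\lambda)}\right|\le\frac q\ell+C .$$
Since $\ell=o(1)$, the estimate of the derivative follows. □

### 4.2. Convergence of the fixed-point iteration

The key estimate concerns a single step.

**Lemma 4.3.** *Let $\Delta\in\mathcal P_\epsilon$, and let $\lambda$ be a rightmost eigenvalue of $T_\Delta$ with $\Re\lambda\ge a$. Then the step of Algorithm 1 is regular. Its results $x=(\lambda,uv^*)$ and $\widetilde\Delta=\Delta(x)$ satisfy $g(x)\asymp\epsilon/\ell$ and*
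$$\alpha(T_{\widetilde\Delta})-\alpha(T_\Delta)\ \ge\ c\,\ell\,\frac{\|\widetilde\Delta-\Delta\|_{\rm glob}^2}{\epsilon^2},\qquad \ell=\ell(\lambda). \tag{4.3}$$

*Proof.* We first prove regularity. The matrix $T_\Delta(\lambda)$ has rank $n-1$, so
$$\operatorname{adj}T_\Delta(\lambda)=\chi\,vu^*,\qquad|\chi|=\Pi(T_\Delta(\lambda))\asymp1.$$
By Jacobi's formula, $(\det T_\Delta)'(\lambda)=\chi\,u^*T_\Delta'(\lambda)v$. Lemmas 4.1 and 4.2 show that the modulus of this number is $\asymp\epsilon/\ell$. Hence $\lambda$ is simple and $|u^*T'(\lambda)v|\asymp\epsilon/\ell$. As $\epsilon d(\lambda)=O(\epsilon)$ and $\ell=o(1)$, the step is regular and $g:=g(x)\asymp\epsilon/\ell$. From now on $u,v$ have the selected phase.

Next we measure the length of the step. Write the components of $\Delta$ and $\widetilde\Delta$ as $-(\epsilon/w_i)X^{(i)}$ and $-(\epsilon/w_i)\widetilde X^{(i)}$. All these matrices $X^{(i)},\widetilde X^{(i)}$ belong to $\mathcal M$. Put $\omega=\omega(\lambda)$ and
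$$\tau_i=\frac{|p_i(\lambda)|}{w_i\,\omega}\asymp1,\qquad t=\sum_{i\in\mathcal I}\tau_i\operatorname{tr}\big(\widetilde X^{(i)*}X^{(i)}\big),\qquad D=1-\Re t .$$
The $\tau_i$ sum to one. Therefore $|t|\le1$ and
$$D=\frac12\sum_{i\in\mathcal I}\tau_i\|\widetilde X^{(i)}-X^{(i)}\|_F^2\asymp\frac{\|\widetilde\Delta-\Delta\|^2_{\rm glob}}{\epsilon^2},\qquad |1-t|^2\le2D\le4 .$$
If $D=0$ there is nothing to prove, so assume $D>0$. The matrix $H=T_{\widetilde\Delta}(\lambda)-T_\Delta(\lambda)$ satisfies
$$\|H\|_2=O(\epsilon\sqrt D),\qquad u^*Hv=-\epsilon\omega(1-t).$$

Let $P=\det T_{\widetilde\Delta}$. We expand the determinant and the adjugate about $T_\Delta(\lambda)$ and use (3.1):
$$P(\lambda)=\chi\,u^*Hv+O(\|H\|_2^2)=-\chi\epsilon\omega\big(1-t+O(\epsilon D)\big),$$
$$P'(\lambda)=\chi\,u^*T_{\widetilde\Delta}'(\lambda)v+O(\|H\|_2)=\chi g\big(1+O(\ell\sqrt D)\big).$$
Since $|1-t|\sqrt D=O(D)$, the Newton correction $Z=-P(\lambda)/P'(\lambda)$ equals
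$$Z=\frac{\epsilon\omega}{g}\Big(1-t+O\big((\epsilon+\ell)D\big)\Big).$$
Recall that $g$ is real and positive, and that $\epsilon+\ell=o(1)$. We conclude that
$$\Re Z\ge c\,\ell D,\qquad|Z|\le C\ell\sqrt D,\qquad \Re\frac1Z\ge\frac c\ell . \tag{4.4}$$

Let $z_1,\dots,z_q$ be the zeros of $P$ in the disc containing $\lambda$. By (4.4), the $O(1)$ term in (4.2) is small compared with $\Re(1/Z)$. Thus
$$\sum_{j=1}^q\frac{\Re(z_j-\lambda)}{|z_j-\lambda|^2}\ \ge\ \frac12\,\frac{\Re Z}{|Z|^2}\ >\ 0. \tag{4.5}$$
In particular $\Gamma:=\max_j\Re(z_j-\lambda)$ is positive.

To bound $\Gamma$ from below we show that $|z_j-\lambda|\ge c|Z|$ for all $j$. If $|z_j-\lambda|>\ell$, this follows from (4.4). On the disc $|z-\lambda|\le\ell$ we have $|P|\le C\epsilon$ by Lemmas 4.1 and 4.2. The Schwarz lemma then gives
$$|P(z)-P(\lambda)|\le C\epsilon|z-\lambda|/\ell$$
on that disc. If $z_j$ lies in it, take $z=z_j$ and divide by $|P'(\lambda)|\asymp\epsilon/\ell$. This gives $|Z|\le C|z_j-\lambda|$, as claimed.

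The left-hand side of (4.5) is therefore at most $C\Gamma/|Z|^2$. Hence $\Gamma\ge c\,\Re Z\ge c\,\ell D$, which is (4.3). □

We can now state the main result.

**Theorem 4.4.** *Let $T_0$ satisfy Assumption 2.1, let each of its rightmost eigenvalues have geometric multiplicity one, and let $\theta\in(0,1)$. There exist $\eta>0$ and $C$ such that the following hold for all $T$ and $\epsilon$ satisfying (4.1).*

1. *Start Algorithm 1 with any $\Delta_0\in\mathcal P_\epsilon$ such that $\alpha(T_{\Delta_0})\ge\alpha_{\theta\epsilon}(T)$, and break ties arbitrarily. Then every step is regular. Moreover $\Re\lambda_{k+1}\ge\Re\lambda_k$, with equality only if $\Delta_k=\Delta_{k-1}$, and*
$$\sum_{k\ge1}\|\Delta_k-\Delta_{k-1}\|_{\rm glob}^2\le C\epsilon^2. \tag{4.6}$$
2. *For every such run, $\Delta_k$ converges to a limit $\Delta_*$. Each accumulation point $x=(\lambda,X)$ of $(x_k)$ is stationary, with $g(x)>0$ and $\Delta(x)=\Delta_*$, and $\lambda$ is a rightmost eigenvalue of $T_{\Delta_*}$. If $T_{\Delta_*}$ has only one rightmost eigenvalue, then $x_k$ converges.*
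3. *Let $\lambda_\epsilon$ be a locally rightmost point of $\Lambda_\epsilon(T)$ with $\Re\lambda_\epsilon>\alpha_{\theta\epsilon}(T)$, for instance a globally rightmost point. Let $x_\epsilon=(\lambda_\epsilon,Y(\lambda_\epsilon))$, and assume that $\lambda_\epsilon$ is the only rightmost eigenvalue of $T_{\Delta(x_\epsilon)}$. Then $x_\epsilon$ is an asymptotically stable fixed point. The row of $J_\epsilon$ belonging to $\Re\lambda$ vanishes, and $\rho(J_\epsilon)\le1$. If $\partial\Lambda_\epsilon(T)$ has nonzero curvature at $\lambda_\epsilon$, then $\rho(J_\epsilon)<1$.*

*Proof.* We start with 1. By induction, Lemma 4.3 applies at every step. With $D_k=\epsilon^{-2}\|\Delta_k-\Delta_{k-1}\|_{\rm glob}^2\le4$ it gives
$$\Re\lambda_{k+1}-\Re\lambda_k\ge c\,\ell(\lambda_k)D_k .$$
Group the indices $k$ according to the eigenvalue $\nu(\lambda_k)$. The number of groups is bounded in terms of $T_0$.

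Consider the group belonging to $\nu$, and put $h=a-\Re\nu>0$. By Lemma 4.2, its indices satisfy $\ell(\lambda_k)\ge h$ and $a\le\Re\lambda_k\le a+Ch$. For indices $k_1<\dots<k_p$ in the group, monotonicity gives
$$c\,h\sum_{j<p}D_{k_j}\le\Re\lambda_{k_p}-\Re\lambda_{k_1}\le Ch .$$
The scale $h$ cancels. Adding the last term and summing over the groups yields (4.6).

Next we prove 2. Let $a_*=\lim\Re\lambda_k$, and let $x=(\lambda,uv^*)$ be the limit of a subsequence of the bounded sequence $(x_k)$. By (4.6), both $\Delta_k$ and $\Delta_{k-1}$ tend to $\Delta(x)$ along it. So $\lambda$ is a rightmost eigenvalue of $T_{\Delta(x)}$, with eigenvectors $u,v$. By (3.1),
$$T(\lambda)v=\epsilon\omega(\lambda)u,\qquad T(\lambda)^*u=\epsilon\omega(\lambda)v. \tag{4.7}$$
Thus $\epsilon\omega(\lambda)$ is a singular value of $T(\lambda)$. It is the smallest one, because $\sigma_{n-1}\ge c$. Also $g(x)\ge c\epsilon$ by Lemma 4.3. Hence $x$ is stationary and $uv^*=Y(\lambda)$.

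The line $\Re z=a_*$ contains no eigenvalue of $T$. So $G$ is real analytic along each chord that this line cuts from a disc. By Lemma 4.1, $G$ is positive at the ends of the chord, and it therefore has finitely many zeros on it.

It follows that $(x_k)$, and with it $(\Delta_k)$, has finitely many accumulation points. A bounded sequence with finitely many accumulation points and increments tending to zero converges. This proves that $\Delta_k$ converges, and the remaining claims in 2 follow.

Finally we prove 3. By Lemmas 3.1 and 4.3, $x_\epsilon$ is a fixed point and the step there is regular. Put $\Delta_\epsilon=\Delta(x_\epsilon)$. Since $\lambda_\epsilon$ is simple and is the only rightmost eigenvalue, steps 1 and 2 of the algorithm define a real analytic map $\Delta\mapsto\Psi(\Delta)\in\mathbb C\times\mathcal M$ near $\Delta_\epsilon$. We have $F(x)=\Psi(\Delta(x))$, and we set $\Phi(\Delta)=\Delta(\Psi(\Delta))$.

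For $\Delta\in\mathcal P_\epsilon$ near $\Delta_\epsilon$, the function $f(\Delta)=\Re\lambda_\epsilon-\alpha(T_\Delta)$ is nonnegative, because $\lambda_\epsilon$ is locally rightmost. Since $f(\Delta_\epsilon)=0$, the row of $J_\epsilon$ belonging to $\Re\lambda$ vanishes. By (4.3),
$$f(\Delta)-f(\Phi(\Delta))\ge c_1\|\Phi(\Delta)-\Delta\|_{\rm glob}^2, \tag{4.8}$$
where $c_1>0$ may now depend on $T$ and $\epsilon$.

By (3.2), the boundary of $\Lambda_\epsilon(T)$ near $\lambda_\epsilon$ is an analytic graph $\Re z=\psi(\Im z)$, with $\psi'=\Im g/\Re g$. The chord argument shows that $\psi$ is not constant, so the zeros of $\psi'$ are isolated. Fixed points of $\Phi$ near $\Delta_\epsilon$ give stationary pairs near $x_\epsilon$. Hence $\Delta_\epsilon$ is an isolated fixed point. By (4.8) it is also an isolated zero of $f$ in $\mathcal P_\epsilon$.

Take an arbitrarily small compact neighborhood $\mathcal W$ of $\Delta_\epsilon$ in $\mathcal P_\epsilon$, and an open neighborhood $\mathcal V\subsetneq\mathcal W$ with $\Phi(\mathcal V)\subset\mathcal W$. By (4.8), the neighborhood
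$$\{\Delta\in\mathcal V: f(\Delta)<\min\nolimits_{\mathcal W\setminus\mathcal V}f\}$$
is invariant under $\Phi$. By 2, every orbit in it converges to a fixed point, which must be $\Delta_\epsilon$. This proves asymptotic stability.

To locate the spectrum of $J_\epsilon$, use a chart at $x_\epsilon$. Let $Q\ge0$ be the Hessian form of $f(\Delta(x))$, and let $L$ be the derivative of $x\mapsto\Delta(x)$. The second-order terms of (4.8) give
$$Q(\xi)-Q(J_\epsilon\xi)\ge c_2\|L(J_\epsilon\xi-\xi)\|^2$$
with $c_2>0$ and a Euclidean norm. This inequality extends to complex vectors $\xi$ if the forms are extended as Hermitian forms.

Suppose $J_\epsilon\xi=\beta\xi$ with $\beta\neq0$ and $\xi\ne0$. Then $L\xi\ne0$, because $J_\epsilon$ factors through $L$. Moreover,
$$(1-|\beta|^2)\,Q(\xi)\ge c_2|\beta-1|^2\|L\xi\|^2 .$$
So either $|\beta|<1$ or $\beta=1$.

It remains to show that $\beta=1$ forces zero curvature. Take a real eigenvector $\xi$ and a smooth curve $x(s)$ through $x_\epsilon$ with tangent $\xi$. Then
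$$(\lambda(s),X(s)):=F(x(s))=x(s)+O(s^2).$$
Consequently the eigenvectors forming $X(s)$ satisfy (4.7) up to $O(s^2)$. The singular value $\sigma_n$ is simple and positive. It follows that
$$G(\lambda(s))=O(s^2),\qquad X(s)=Y(\lambda(s))+O(s^2).$$
Since $g(\lambda(s),X(s))$ is real, we also have $\Im g(\lambda(s),Y(\lambda(s)))=O(s^2)$.

The relation for $X(s)$ shows that $\lambda'(0)\ne0$, since $\xi\neq0$. The relation for $G$ shows that $\lambda'(0)$ is tangent to the boundary. The relation for $\Im g$ then gives $\psi''(\Im\lambda_\epsilon)=0$. □

By (4.6), one of the first $k$ steps has length at most $\epsilon\sqrt{C/k}$, however small $\epsilon$ and the eigenvalue gaps may be. For the standard eigenvalue problem, a finite covering gives a single threshold on $\epsilon$ for any compact set of matrices whose rightmost eigenvalues have geometric multiplicity one.

Two examples show the limits of the theorem.

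**Example 1.** Let $T(z)=z^2+\tau$ with $\tau\ge0$, where only the constant term is perturbed, with weight one. For small $\tau$ and $\epsilon$, Theorem 4.4 applies with $T_0(z)=z^2$. The identity
$$|z^2+\tau|^2=\big((\Re z)^2+\tau\big)^2+2(\Im z)^2\big((\Re z)^2-\tau\big)+(\Im z)^4$$
shows that $\sqrt{\epsilon-\tau}$ is the rightmost point when $\epsilon\ge2\tau$. With $X=e^{\mathrm i\varphi}$, the iteration maps $\varphi$ to $\frac12\arg(\epsilon e^{\mathrm i\varphi}-\tau)$. Therefore
$$\rho(J_\epsilon)=\frac{\epsilon}{2(\epsilon-\tau)} .$$
For $\tau>0$ the eigenvalues are simple, yet $\rho(J_\epsilon)=1$ at $\epsilon=2\tau$. So the threshold in [16, Theorem 4.4] cannot be uniform, and the curvature condition in assertion 3 cannot be omitted. ⋄

**Example 2.** Consider the standard problem for the $2\times2$ zero matrix, which has geometric multiplicity two. Start with $X=uv^*$, where $v^*u=\tau\in(\theta,1)$. The rightmost eigenvalue of $zI-\epsilon X$ is $\epsilon\tau>\alpha_{\theta\epsilon}$, with right eigenvector $u$ and left eigenvector $v$. For every $\epsilon>0$ the iteration alternates between $uv^*$ and $vu^*$. So the hypothesis on geometric multiplicity cannot be omitted from Theorem 4.4. ⋄

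## 5. Behavior at an eigenvalue of arbitrary Jordan structure

We now fix $T=T_0$ satisfying Assumption 2.1. Let $\mu$ be a rightmost eigenvalue, with no condition on its multiplicities, and use the notation (2.2).

In step 1 of the algorithm we take the rightmost eigenvalue *in $\mathbb D_\mu$*. For small $\epsilon$ this is no restriction if $\mu$ is the only rightmost eigenvalue. For a conjugate pair it amounts to the convention of [16] of working in the upper half plane.

For small $\epsilon$, stationary pairs with $\lambda\in\mathbb D_\mu$ exist, by Lemma 3.1 applied to a rightmost point of $\Lambda_\epsilon(T)\cap\mathbb D_\mu$.

**Theorem 5.1.** *For each small $\epsilon$, let $x_\epsilon=(\lambda_\epsilon,X_\epsilon)$ be any stationary pair with $\lambda_\epsilon\in\mathbb D_\mu$.*

1. *The pair $x_\epsilon$ is a fixed point, and $F$ is real analytic near it. As $\epsilon\to0$, the eigenvalues of $J_\epsilon$ tend to $0$ (twice), to $1-1/\kappa$, and to $\pm s_j/s_1$ for $2\le j\le n$ (each twice). In particular,*
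$$\lim_{\epsilon\to0^+}\rho(J_\epsilon)=\max\Big\{1-\frac1\kappa,\ \frac{s_2}{s_1}\Big\}. \tag{5.1}$$
2. *Suppose that $s_1>s_2$, and let $X_*=\hat u\hat v^*\in\mathcal M$ be defined by $K_0\hat u=s_1\hat v$. For small $\epsilon$, the stationary pair is unique and $\lambda_\epsilon$ is the rightmost point of $\Lambda_\epsilon(T)\cap\mathbb D_\mu$. Moreover $\rho(J_\epsilon)<1$, and the row of $J_\epsilon$ belonging to $\Re\lambda$ vanishes. There is a neighborhood $\mathcal U$ of $X_*$ in $\mathcal M$, independent of $\epsilon$, such that the iteration converges at least linearly to $x_\epsilon$ from every start $\Delta(\mu,X)$ with $X\in\mathcal U$.*

*Proof.* Put
$$r=\epsilon^{1/\kappa},\qquad R=(\omega(\mu)s_1)^{1/\kappa},\qquad\mathcal K=\{uv^*\in\mathcal M:K_0u=s_1v\},$$
and use the variable $\zeta=(\lambda-\mu)/r$.

We first locate the stationary pairs. Let $(\lambda,uv^*)$ be one, and put $\sigma=\epsilon\omega(\lambda)$. On the disc we have $\sigma_n(T(z))=|z-\mu|^\kappa/\|K(z)\|_2$. Hence $|\zeta|^\kappa=\omega(\lambda)\|K(\lambda)\|_2$, so $\lambda\to\mu$ and $|\zeta|\to R$.

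From $v=\sigma T(\lambda)^{-1}u$, $u^*=\sigma v^*T(\lambda)^{-1}$ and (2.2) we obtain
$$u^*T'(\lambda)v=-\sigma^2v^*(T^{-1})'(\lambda)u=\sigma\Big(\frac\kappa{\lambda-\mu}+O(1)\Big).$$
Since $\epsilon d(\lambda)=O(\sigma)$, the same expansion holds for $g$. The condition $g\ge0$ therefore forces $g>0$ and $\zeta\to R$. Finally, $K(\lambda)u=\zeta^\kappa v/\omega(\lambda)$, so the distance from $uv^*$ to $\mathcal K$ tends to zero.

Next we rescale the iteration. Let $|\zeta|\le2R$, and let $X=uv^*$ be near $\mathcal K$. By the matrix determinant lemma, a point $z=\mu+r\tilde\zeta\in\mathbb D_\mu\setminus\{\mu\}$ is an eigenvalue of $T_{\Delta(\lambda,X)}$ if and only if
$$\tilde\zeta^{\,\kappa}=b_\lambda(z)\operatorname{tr}(K(z)X). \tag{5.2}$$
The right-hand side is bounded on the disc, so all solutions $\tilde\zeta$ are bounded. For bounded $\tilde\zeta$ the right-hand side equals $\omega(\mu)\operatorname{tr}(K_0X)+O(r)$, which is close to $R^\kappa$.

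By Rouché's theorem there are $\kappa$ simple solutions, close to the $\kappa$-th roots of $R^\kappa$. The algorithm selects the one close to $R$; note that $\mu$ itself, if it is still an eigenvalue, lies further to the left. By the implicit function theorem, this solution is real analytic in $(\zeta,X,r)$, including at $r=0$.

The corresponding right and left eigenvectors are $K(z)u$ and $K(z)^*v$. With $K=K(z)$, the new matrix is therefore
$$\widetilde X=e^{\mathrm i\vartheta}\frac{K^*X^*K^*}{\|K^*X^*K^*\|_F}. \tag{5.3}$$
Differentiating $KT=(z-\mu)^\kappa I$ gives $KT'K=\kappa(z-\mu)^{\kappa-1}K-(z-\mu)^\kappa K'$. After division by $r^{\kappa-1}$, the condition $g>0$ becomes
$$e^{-\mathrm i\vartheta}\,\frac{\tilde\zeta^{\,\kappa-1}\big(\kappa\operatorname{tr}(KX)-r\tilde\zeta\operatorname{tr}(K'X)\big)}{\|K^*X^*K^*\|_F}-r\,d(z)>0 .$$
The modulus of the fraction is bounded away from zero. So for small $r$ this condition determines $e^{\mathrm i\vartheta}$ uniquely and analytically.

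We have obtained a map $F_r:(\zeta,X)\mapsto(\tilde\zeta,\widetilde X)$ that is jointly real analytic up to $r=0$. For $r>0$ it is the iteration in rescaled coordinates. By the first part of the proof, every stationary pair is a fixed point of it when $r$ is small.

At $r=0$ the map does not depend on $\zeta$. It is given by (5.3) with $K=K_0$, together with
$$\tilde\zeta=\big(\omega(\mu)\operatorname{tr}(K_0X)\big)^{1/\kappa},\qquad\vartheta=\frac{2\kappa-1}{\kappa}\arg\operatorname{tr}(K_0X).$$
In particular it fixes every point of $\{R\}\times\mathcal K$.

To differentiate at such a point $(R,\hat u_1\hat v_1^*)$, complete $\hat u_1,\hat v_1$ to a singular value decomposition $K_0=\sum_js_j\hat v_j\hat u_j^*$. Write $X=\sum_{j,l}X_{jl}\hat u_j\hat v_l^*$. In these coordinates,
$$\operatorname{tr}(K_0X)=\sum_js_jX_{jj},\qquad (K_0^*X^*K_0^*)_{jl}=s_js_l\overline{X_{lj}} .$$
A tangent vector to $\mathcal M$ has $\dot X_{11}=\mathrm i\varphi$ with $\varphi$ real, and arbitrary complex entries $\dot X_{j1},\dot X_{1j}$ for $j\ge2$. Its other entries vanish. The norm in (5.3) is constant to first order. The derivative of $F_0$ therefore acts by
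$$\varphi\mapsto\frac{2\kappa-1}\kappa\varphi-\varphi=\Big(1-\frac1\kappa\Big)\varphi,\qquad(\dot X_{j1},\dot X_{1j})\mapsto\frac{s_j}{s_1}\big(\overline{\dot X_{1j}},\overline{\dot X_{j1}}\big). \tag{5.4}$$
The variable $\zeta$ contributes two zero eigenvalues. This gives the spectrum listed in 1, and it is the same at all points of $\mathcal K$.

Every sequence $\epsilon\to0$ has a subsequence along which the rescaled pairs $x_\epsilon$ converge to a point of $\{R\}\times\mathcal K$. Along it the derivatives of $F_r$, which are similar to $J_\epsilon$, converge as well. This proves 1.

If $s_1>s_2$, then $\mathcal K=\{X_*\}$, and the derivative of $F_0$ at $(R,X_*)$ has spectral radius less than one. Choose a chart and a norm in which this derivative has norm less than one. Then there is a fixed closed ball $\mathcal B$ about $(R,X_*)$ that $F_r$ maps contractively into itself for all small $r$.

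For small $r$, all stationary pairs are fixed points in $\mathcal B$, so there is only one. By Lemma 3.1 it belongs to the rightmost point of $\Lambda_\epsilon(T)\cap\mathbb D_\mu$. The real part of the $\lambda$-component of $F$ is maximal at $x_\epsilon$, so the corresponding row of $J_\epsilon$ vanishes.

Finally, $F_0$ does not depend on $\zeta$. Hence $F_r(0,X)\in\mathcal B$ for all small $r$ and all $X$ in a fixed neighborhood of $X_*$. This proves 2. □

By (5.1), the property $\rho(J_\epsilon)\to0$ established in [16] holds *only* for a simple eigenvalue. For a single Jordan chain of length $\kappa$ the limit is $1-1/\kappa$. For a semisimple eigenvalue of a matrix it is the ratio of the second largest to the largest singular value of the spectral projector.

When $\mu$ is simple, the first normalized eigenvector product in Algorithm 2 of [16] tends to $X_*$ as $\epsilon\to0$. The start used there is thus covered by assertion 2.

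Now suppose that $s_1>s_2$ at every rightmost eigenvalue. By (2.1), for small $\epsilon$, one run in each disc then gives $\alpha_\epsilon(T)$ as the largest of the limits. For a single Jordan chain the two theorems combine as follows.

**Corollary 5.2.** *Let $T$ satisfy Assumption 2.1 and have a single rightmost eigenvalue, of geometric multiplicity one and algebraic multiplicity $q$. Fix $\theta\in(0,1)$. For small $\epsilon$, Algorithm 1 converges to the globally rightmost point of $\Lambda_\epsilon(T)$, with nondecreasing real parts, from every $\Delta_0\in\mathcal P_\epsilon$ with $\alpha(T_{\Delta_0})\ge\alpha_{\theta\epsilon}(T)$. Moreover $\rho(J_\epsilon)\to1-1/q$.*

*Proof.* Here $\kappa=q$ and $s_2=0$. By Theorem 4.4 the real parts are nondecreasing, and all accumulation points of $(x_k)$ are stationary. By Theorem 5.1 there is only one stationary pair, and it gives the rightmost point. □

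## 6. Algorithmic improvements

### 6.1. Starting values

Theorem 4.4 requires a start with spectral abscissa at least $\alpha_{\theta\epsilon}(T)$. Such a start can be found without knowing $\alpha_{\theta\epsilon}(T)$.

In the setting of Section 4, choose in each disc one eigenvalue $\nu_0$ of $T$, with unit left and right eigenvectors $u_0,v_0$. Consider the perturbations
$$\Delta\big(\nu_0,\ e^{2\pi\mathrm ij/N}u_0v_0^*\big),\qquad j=0,\dots,N-1. \tag{6.1}$$

**Proposition 6.1.** *Let the hypotheses of Theorem 4.4 hold, with $N\ge3$ and $\theta<\cos(\pi/N)$. If $\eta$ is sufficiently small, then for some disc one of the perturbations (6.1) has spectral abscissa larger than $\alpha_{\theta\epsilon}(T)$. Started from the best of these perturbations, Algorithm 1 satisfies*
$$\alpha_{\theta\epsilon}(T)<\lim_{k\to\infty}\Re\lambda_k\le\alpha_\epsilon(T).$$

*Proof.* In this proof the constants may also depend on $N$. Let $\lambda$ be a rightmost point of $\Lambda_{\theta\epsilon}(T)$. Use the disc that contains it, so that $\lambda-\nu_0=o(1)$.

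We have $\operatorname{adj}T(\nu_0)=\chi v_0u_0^*$ with $|\chi|=\Pi(T(\nu_0))$. Put $B=\epsilon\omega(\nu_0)|\chi|\asymp\epsilon$. The determinant of the $j$-th perturbed problem is
$$P_j(z)=\det T(z)-\epsilon\,e^{2\pi\mathrm ij/N}b_{\nu_0}(z)\,v_0^*\operatorname{adj}T(z)\,u_0 .$$
At $z=\lambda$, the first term has modulus $\theta\epsilon\omega(\lambda)\Pi(T(\lambda))=\theta B(1+o(1))$. The second term has modulus $B(1+o(1))$.

By Lemma 4.2, $E=(\det T)'(\lambda)$ satisfies $|E|\asymp\epsilon/\ell$. Hence $P_j'(\lambda)=E+O(\epsilon)=E(1+o(1))$. There are thus angles $\varphi_1,\varphi_2$, independent of $j$, such that
$$Z_j:=-\frac{P_j(\lambda)}{P_j'(\lambda)}=\frac B{|E|}\Big(e^{\mathrm i(\varphi_1+2\pi j/N)}-\theta e^{\mathrm i\varphi_2}+o(1)\Big).$$
For some $j$, the real part of the bracket is at least $\cos(\pi/N)-\theta-o(1)\ge c$. Since $B/|E|\asymp\ell$, this gives $\Re(1/Z_j)\ge c/\ell$. By (4.2), $P_j$ has a zero to the right of $\lambda$. The last claim follows from Theorem 4.4. □

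Three phases per disc suffice to obtain convergence. With $O((1-\theta)^{-1/2})$ phases per disc, the limit lies between $\alpha_{\theta\epsilon}$ and $\alpha_\epsilon$. It is then globally optimal up to a relative change of $1-\theta$ in $\epsilon$.

### 6.2. Restoring a vanishing convergence factor

By (5.4), the factor $1-1/\kappa$ comes from the phase alone. It can be removed in the way that Schröder's correction repairs Newton's method at a multiple root. After step 2 of Algorithm 1, make the replacement
$$X_k\leftarrow e^{\mathrm i(\kappa-1)\phi_k}X_k,\qquad\phi_k=\arg\operatorname{tr}(X_{k-1}^*X_k). \tag{6.2}$$
This costs two inner products, and $\Re\lambda_k$ remains a lower bound on $\alpha_\epsilon$.

**Proposition 6.2.** *In the setting of Theorem 5.1, $x_\epsilon$ is also a fixed point of the modified iteration. The spectral radius of its Jacobian tends to $s_2/s_1$, and assertion 2 of that theorem remains valid. In particular, the limit is zero whenever there is only one Jordan chain of maximal length.*

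*Proof.* At a fixed point of $F$ the angle in (6.2) is zero, so the point remains fixed. The modified rescaled map is analytic for $X$ near $\mathcal K$, and at $r=0$ it is still independent of $\zeta$.

By (5.4), the derivative of the angle at $r=0$ is $(1-1/\kappa)\varphi-\varphi=-\varphi/\kappa$. The phase variable is therefore mapped to
$$\Big(1-\frac1\kappa\Big)\varphi-(\kappa-1)\frac\varphi\kappa=0 .$$
The rest of (5.4) is unchanged, and the proof of Theorem 5.1 applies. □

## 7. Concluding remarks

For small $\epsilon$, convergence of the rank-one iteration does not depend on the separation of the rightmost eigenvalues. Near any problem that satisfies Assumption 2.1 and whose rightmost eigenvalues have geometric multiplicity one, a single threshold guarantees monotone convergence from suitable starts, without a line search. For a fixed problem, formula (5.1) gives the limiting convergence factor for every Jordan structure.

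The thresholds obtained here are not explicit and may depend on $n$. In Theorem 4.4 the limit need not be globally rightmost. Proposition 6.1 controls the loss, and Corollary 5.2 gives a case in which there is none. Apart from Remark 3.2, we make no claim for large $\epsilon$, where the iteration can fail [16, Section 5].
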